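# NORMS HARDER TO SKETCH THAN ℓ∞, AND A SKETCH FOR EVERY NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many linear measurements are needed to estimate an arbitrary norm on $\mathbb R^n$ within a factor $D\le\sqrt n$. For $\ell_\infty$, and for every other symmetric norm, $\tilde O(n/D^2)$ measurements suffice.

We show that this is not the general answer: for every $D\le n^{3/8}$, some norm needs $\tilde\Omega(n/D^{4/3})$ measurements. Our norm is a maximum of polynomially many $\ell_1$ distances to subspaces, and for all such norms we give a sketch that matches this bound up to logarithms. For arbitrary norms we give a sketch with $O(n\log n/D)$ measurements. The gap between the exponents $4/3$ and $1$ remains open for arbitrary norms.

We also study weak embeddings, which are random linear maps into a normed space that may itself be random. In the worst case, they beat the $\sqrt n$ approximation of John's theorem by a polynomial factor exactly when their dimension exceeds $\sqrt n$ by a polynomial factor. On our hard norms they are polynomially weaker than general sketches.

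***Index Terms*—** sketching, dimension reduction, metric embeddings, normed spaces

## 1. INTRODUCTION

A linear sketch replaces a vector by a few random linear measurements, from which one estimates its norm. The problem goes back to [2] and is well understood for the $\ell_k$ norms [3, 4, 5]. For $k>2$, Andoni [1] showed that an optimal constant-factor sketch can take a very simple form. It is a random linear map into $\ell_\infty$ of dimension $O(n^{1-2/k}\log n)$, and the estimate is the norm of the image. He called such a map a weak embedding. We study both notions for arbitrary norms.

**Definition 1.1.** *A* sketch *for a norm $\|\cdot\|$ on $\mathbb R^n$, of dimension $m$ and approximation $D\ge1$, is a random pair consisting of a linear map $L:\mathbb R^n\to\mathbb R^m$ and a measurable function $R:\mathbb R^m\to\mathbb R$, such that for every $x$,*
$$\Pr\big[\,\|x\|\le R(Lx)\le D\|x\|\,\big]\ge 2/3 .$$
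*The sketch is a* weak embedding *if $R$ is always a seminorm.*

After dividing out the kernel of $R$, a weak embedding maps into a normed space of dimension at most $m$. Unlike in [1], this space may depend on $L$. Measurements are exact reals, and we make no claims about running time. Throughout, $n\ge2$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$.

Two sketches work for every norm. One stores the whole vector. The other uses John's theorem [14] to pass to a Euclidean norm, and gets approximation $O(\sqrt n)$ from one measurement. For $\ell_\infty$, hashing interpolates between them with dimension $\tilde O(n/D^2)$ [6], and there is a matching streaming lower bound [7, 8]. Błasiok et al. [9] characterized the symmetric norms, all of which obey the same upper bound, and asked for a method that handles every norm. The known trade-off for the nuclear norm of matrices with $n$ entries is $\tilde O(n/D^4)$ [10], and this is nearly tight for approximation close to 1 [11].

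For general norms, [12] shows that sketches of constant size and constant approximation are equivalent to embeddings into $\ell_{1-\epsilon}$. By [13], no single space of polynomial dimension is a weak embedding target for all norms with approximation $n^{1/2-\epsilon}$. To our knowledge, no norm was known to be polynomially harder than $\ell_\infty$, and no trade-off between the two extremes was known to hold for all norms.

**Main results.** Call $x\mapsto\min_{v\in V}\|Ax-v\|_1$ an *$\ell_1$-seminorm*, where $A$ is a matrix and $V$ is a subspace. A norm is *max-$\ell_1$ of size $N$* if it is the maximum of at most $N$ such seminorms, each with at most $N$ rows. For example, $\ell_1$ and $\ell_\infty$ are max-$\ell_1$ of size $n$.

**Theorem 1.2.** *There is a constant $c>0$ such that, for all $1\le m<n$, some max-$\ell_1$ norm of size $n^3$ on $\mathbb R^n$ has both of the following properties.*

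*(a) Every sketch of dimension $m$ has approximation*
$$D\ \ge\ \frac{c}{\sqrt{\log n}}\,\min\Big\{\Big(\frac nm\Big)^{3/4},\ \frac{n^{5/8}}{\sqrt m},\ \sqrt n\Big\}.$$

*(b) Every weak embedding of dimension $m$ has approximation $D\ge c\min\{n/m,\sqrt n\}/\sqrt{\log n}$.*

**Theorem 1.3.** *For every norm on $\mathbb R^n$ and every $1\le m\le n$, there are*

*(a) a sketch of dimension $2m$ and approximation $O\big((n/m)\log n\big)$;*

*(b) a weak embedding of dimension $2m$ and approximation $O\big(n^{3/4}\sqrt{(\log n)/m}\big)$.*

**Theorem 1.4.** *For every $1\le m\le n$, every max-$\ell_1$ norm of size $N$ on $\mathbb R^n$ has a sketch of dimension $O(m\log 2N)$ and approximation $O\big((n/m)^{3/4}\sqrt{\log n\,\log 2N}\big)$.*

These theorems have three consequences.

- Fix $\kappa\ge3$ and let $D\le n^{3/8}$. The worst-case sketching dimension of max-$\ell_1$ norms of size $n^\kappa$ is $\tilde\Theta(n/D^{4/3})$. For the lower bound, take $m$ of order $n/(D^{4/3}\log n)$ in Theorem 1.2(a).
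- Up to a factor $O(\sqrt{\log n})$, John's theorem is optimal in the worst case for all sketches of dimension at most $n^{1/4}$. The same holds for all weak embeddings of dimension at most $\sqrt n$. The latter threshold is sharp, since dimension $n^{1/2+\gamma}$ gives approximation $\tilde O(n^{1/2-\gamma/2})$.
- For $m\ge\sqrt n$, the norm of Theorem 1.2 has a sketch of dimension $\tilde O(m)$ and approximation $\tilde O((n/m)^{3/4})$. Its weak embeddings of dimension $m$ have approximation $\tilde\Omega(n/m)$.

On the technical side, the hard norm hides copies of the vector-in-subspace problem [21] along the sets of a Nisan–Wigderson design [22]. Its analysis averages the rank of the sketch over blocks, in the spirit of [5, 25]. The algorithms use the two estimates behind Milman's quotient-of-subspace theorem [19], and combine two Euclidean structures, as is done in [20]. They also follow the common practice of recovering part of the input and then estimating the remainder; see, e.g., [11].

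## 2. SKETCHING ALGORITHM AND ANALYSIS

We first prove Theorem 1.3(a), whose ingredients are used again later.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the dual norm, and $g$ for a standard Gaussian vector. For a seminorm $p$, let $\ell(p)=(\mathbb E\,p(g)^2)^{1/2}$. The letters $c,C$ denote positive absolute constants. We use the following standard facts.

**(F1)** [14] Some Euclidean structure satisfies $|z|\le\|z\|\le\sqrt n\,|z|$ for all $z$.

**(F2)** [15, 16] Some invertible $\Lambda$ satisfies $(\mathbb E\|\Lambda g\|^2)^{1/2}\,(\mathbb E\|\Lambda^{-\top}g\|_*^2)^{1/2}\le Cn\log n$.

**(F3)** [17, Theorem 9.4.2] For an $m\times n$ Gaussian matrix $H$,
$$\mathbb E\sup\{|r|:\|r\|\le1,\ Hr=0\}\le C\,\mathbb E\|g\|_*/\sqrt m.$$

**(F4)** [18] If centered Gaussians $Z,Z'$ have covariances $\Sigma\preceq\Sigma'$, then $\Pr[p(Z)\le t]\ge\Pr[p(Z')\le t]$ for every seminorm $p$ and every $t$.

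**(F5)** $\Pr[\chi_d^2\le\epsilon d]\le(e\epsilon)^{d/2}$.

**(F6)** There is $c_0>0$ with the following property. Let $F\subset\mathbb R^q$ be a fixed subspace of dimension at most $c_0q$, and let $P$ be a uniformly random orthogonal projection of rank $q/2$. With probability $1-2e^{-c_0q}$, we have $|Pv|^2\le0.6|v|^2$ for all $v\in F$. This is the Johnson–Lindenstrauss estimate applied to a net [17].

### 2.1. Algorithm

The algorithm works in the following coordinates.

**Lemma 2.1.** *After a linear change of coordinates, there is an $m\times n$ matrix $H$ such that*

1. *$|r|\le\|r\|$ whenever $Hr=0$;*
2. *$\ell(\|\cdot\|)\le\Delta\sqrt m$, where $\Delta=C(n/m)\log n$;*
3. *$\|z\|\le\sqrt{2n}\,|z|$ for all $z$.*

*Proof.* Start with coordinates in which (F2) holds with $\Lambda=I$. By (F3), some $H$ satisfies $|r|\le\rho\|r\|$ on its kernel, where $\rho=C\ell(\|\cdot\|_*)/\sqrt m$. The Euclidean norm $|z|'=|z|/\rho$ has standard Gaussian $\rho g$, so it satisfies items 1 and 2.

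Let $|\cdot|''$ be the Euclidean norm from (F1), and use the Euclidean norm whose square is $((|z|')^2+(|z|'')^2)/2$. Item 1 holds because it holds for both summands, and item 3 follows from (F1). The new standard Gaussian has at most twice the covariance of $\rho g$, so item 2 follows from (F4). □

Let $G$ be an $m\times n$ matrix with independent $N(0,1/m)$ entries. The sketch is $(Hx,Gx)$.

The reconstruction first finds the vector $x'$ of least norm with $Hx'=Hx$, breaking ties by Euclidean length. The residual $r=x-x'$ does not depend on $G$, and
$$\|x'\|\le\|x\|,\qquad |r|\le\|r\|\le2\|x\|. \tag{1}$$
It then computes $Gr=Gx-Gx'$, sets $h=200|Gr|$, and outputs
$$\|x'\|+\|G^\top Gr\|+30\Delta h .$$

### 2.2. Analysis

The vector $G^\top Gr$ is a noisy copy of $r$.

**Claim 2.2.** *Fix any $r$, and let $e=G^\top Gr-r$. Then $\mathbb Ee=0$ and $\operatorname{Cov}(e)\preceq(2|r|^2/m)I$. For every seminorm $p$,*
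$$\mathbb E\,p(e)\le3|r|\,\ell(p)/\sqrt m .$$
*Moreover, $|r|\le200|Gr|\le2000|r|$ with probability at least $0.98$.*

*Proof.* Assume $r\neq0$, and let $\xi=|Gr|^2/|r|^2\sim\chi^2_m/m$. Then $e=(\xi-1)r+|r|\sqrt{\xi/m}\,g'$, where $g'$ is a standard Gaussian in $r^\perp$, independent of $\xi$. This gives the mean and the covariance. By (F4), $p(r)\le|r|\ell(p)$ and $\mathbb E\,p(g')\le\ell(p)$. Since $\mathbb E|\xi-1|\le\sqrt{2/m}$, the bound on $\mathbb E\,p(e)$ follows. The last statement follows from (F5) and Markov's inequality. □

Hence, with probability at least $0.88$, we have both $\|e\|\le30\Delta|r|$ and $|r|\le h\le2000|r|$. On this event, the output is at least $\|x'\|+\|r\|\ge\|x\|$. By (1), it is also at most $O(\Delta)\|x\|$. This proves Theorem 1.3(a).

## 3. A NORM HARDER THAN ℓ∞

We now prove Theorem 1.2. The coordinates are split into blocks of size $q^2$, and $q$ is chosen so that the sketch has only a small constant times $q$ measurements per block. In each block, the input lies near a subspace that is supported on $q$ coordinates. In one block we may add a component perpendicular to that subspace. We will see that such a component goes unnoticed up to variance of order $q^{-1/2}$ per coordinate, at which point its norm is of order $q^{3/4}$.

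### 3.1. Construction

Let $q$ be a large power of two. A *label* is one of the $q^5$ polynomials $a$ of degree at most 4 over $\mathbb F_q$. Its graph $S_a\subset\mathbb F_q^2$ has $q$ points, and two distinct graphs share at most 4 points.

We attach a subspace of $\mathbb R^{S_a}$ to each label. These subspaces must look random to every sketch, in the following sense. For a positive semidefinite matrix $\Pi$ indexed by $\mathbb F_q^2$, let $B$ be its principal submatrix on $S_a$, and put $W_a(\Pi)=B(I+B)^{-1}$. Note that $0\preceq W_a(\Pi)\preceq I$.

**Lemma 3.1.** *Let $c_1=c_0/10$, and let $q$ exceed a large enough constant $q_0$. There are orthogonal projections $P_a$ of rank $q/2$ on $\mathbb R^{S_a}$ with the following property. For every $0\preceq\Pi\preceq q^2I$, at least $99\%$ of the labels $a$ satisfy*

1. *$w\le4+4\operatorname{tr}(PW)$;*
2. *$\operatorname{tr}(JWJW)\le2500\,w^2/q$;*
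3. *if $w\le c_1q$, then $\|(I-P)W(I-P)\|_{\rm op}\le3/4$.*

*Here $P=P_a$, $J=I-2P$, $W=W_a(\Pi)$ and $w=1+\operatorname{tr}W$.*

*Proof.* Choose the $P_a$ independently and uniformly. First fix $\Pi$ and $a$. Rotation invariance, together with $\operatorname{tr}J=0$ and $\operatorname{tr}J^2=q$, gives
$$\mathbb E\,J_{ij}J_{kl}=\beta\Big(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}-\frac2q\delta_{ij}\delta_{kl}\Big),\qquad\beta=\frac q{q^2+q-2}\le\frac1q .$$
Since $\operatorname{tr}W^2\le(\operatorname{tr}W)^2$, both $\mathbb E(\operatorname{tr}JW)^2$ and $\mathbb E\operatorname{tr}(JWJW)$ are at most $2(\operatorname{tr}W)^2/q$. Both random variables are nonnegative. So, except with probability $8/q+0.001$,
$$\operatorname{tr}(PW)=\frac{\operatorname{tr}W-\operatorname{tr}JW}2\ge\frac{\operatorname{tr}W}4,\qquad\operatorname{tr}(JWJW)\le\frac{2000(\operatorname{tr}W)^2}q. \tag{2}$$

Next suppose that $\operatorname{tr}W\le c_1q$. The eigenvectors of $W$ with eigenvalue above $0.1$ span a subspace of dimension at most $c_0q$. Apply (F6) to this subspace and to $I-P$. Except with probability $2e^{-c_0q}$, we get
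$$\operatorname{tr}W\le c_1q\ \Longrightarrow\ \|(I-P)W(I-P)\|_{\rm op}\le0.7 . \tag{3}$$

For large $q$, each label therefore satisfies (2) and (3) with probability at least $0.995$, independently of the other labels. By Hoeffding's inequality, $99\%$ of the labels do so, except with probability $e^{-cq^5}$. The set $\{0\preceq\Pi\preceq q^2I\}$ has a $q^{-3}$-net in operator norm of size at most $(3q^5)^{q^4}$. By a union bound, one choice of the projections works for the whole net.

Finally, take any $\Pi$ and its nearest net point $\Pi'$, with corresponding matrices $B',W'$. Then
$$W-W'=(I+B')^{-1}(B-B')(I+B)^{-1}$$
has operator norm at most $q^{-3}$. So $\operatorname{tr}W$ and $\operatorname{tr}(PW)$ differ from their primed versions by at most $q^{-2}$, and $\operatorname{tr}(JWJW)$ by at most $2q^{-2}$. In particular $\operatorname{tr}W'\le w$. Items 1–3 now follow from (2) and (3) for $W'$. □

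Given $n$ and $m$, let $q$ be the largest power of two with
$$q\le\min\{c_1n/(1600m),\ \sqrt n\}.$$
If there is no such $q>q_0$, then $\min\{n/m,\sqrt n\}=O(1)$, and Theorem 1.2 holds trivially for $\ell_\infty$ with a small enough $c$. Otherwise, form $b=\lfloor n/q^2\rfloor$ disjoint blocks of coordinates, each indexed by $\mathbb F_q^2$. Since $b\ge n/(2q^2)$, for large $q_0$ we have
$$4+400m/b\le c_1q. \tag{4}$$

Let $V_a$ be the range of $P_a$, and let $x^{j,a}$ be the restriction of $x$ to the set $S_a$ in block $j$. The norm is
$$\|x\|=\max\Big\{\|x\|_\infty,\ \max_{j,a}\ \min_{v\in V_a}\|x^{j,a}-v\|_1\Big\}.$$
It is a maximum of $n+bq^5\le n^3$ many $\ell_1$-seminorms.

For $\theta\in[0,1/2]$, we define a random input $X_\theta$. Choose independent uniform labels $a_1,\dots,a_b$ and a uniform block $j$. Given these, $X_\theta$ is the sum of the following independent centered Gaussians:

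- a background vector with covariance $q^{-2}I_n$;
- for each $i\ne j$, a vector on $S_{a_i}$ in block $i$, with covariance $P_{a_i}$;
- a vector on $S_{a_j}$ in block $j$, with covariance $(1-\theta)P_{a_j}+\theta(I-P_{a_j})$.

### 3.2. Analysis

We first separate the norms of $X_0$ and $X_\theta$, and then show that their sketches are close.

**Claim 3.2.** *Each of the events $\|X_0\|\le C_2\sqrt{\log n}$ and $\|X_\theta\|\ge c_2\sqrt\theta\,q$ has probability at least $0.99$, for absolute constants $c_2,C_2>0$.*

*Proof.* Write $X_0=Y+g/q$, where $g/q$ is the background. With probability $0.99$, all coordinates of $Y$ and $g$ are $O(\sqrt{\log n})$. The background then contributes at most $\|g\|_\infty$ to each seminorm. If $a=a_i$, then $Y^{i,a}\in V_a$. If $a\ne a_i$, then $Y^{i,a}$ has at most 4 nonzero entries. This proves the first bound.

For the second, let $V=V_{a_j}$. The component of $X_\theta^{j,a_j}$ in $V^\perp$ is Gaussian with variance $\theta+q^{-2}$ in each direction. It therefore suffices to show that a standard Gaussian $g\in\mathbb R^q$ has $\ell_1$ distance at least $c_2q$ from $V$, with probability $0.99$.

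Suppose that $g=v+y$ with $v\in V$ and $\|y\|_1\le c_2q$. Outside the set $E$ of its $q/4$ largest entries, $y$ has entries at most $4c_2$ in absolute value, and hence squared Euclidean length at most $4c_2^2q$. So $g$ is within squared distance $4c_2^2q$ of $V+\mathbb R^E$, a subspace of codimension at least $q/4$. By (F5) and a union bound over $E$, this has probability at most $2^q(16ec_2^2)^{q/8}$. That is at most $2^{-q}$ for small $c_2$. □

**Claim 3.3.** *Fix an $m\times n$ matrix $L$ of rank $m$. Let $\Sigma_\theta$ be the covariance of $LX_\theta$ given the labels and $j$. With probability at least $0.98$ over the labels and $j$,*
$$\Sigma_\theta\preceq4\Sigma_0\qquad\text{and}\qquad\big\|\Sigma_0^{-1/2}(\Sigma_\theta-\Sigma_0)\Sigma_0^{-1/2}\big\|_F\le\frac{C\theta(1+m/b)}{\sqrt q}.$$

*Proof.* Let $L_i$ consist of the columns of $L$ in block $i$, and let $A_i$ consist of those in $S_{a_i}$. Then
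$$\Sigma_0=q^{-2}LL^\top+\sum_iA_iP_{a_i}A_i^\top .$$
The nonnegative numbers $t_i=\operatorname{tr}(\Sigma_0^{-1}A_iP_{a_i}A_i^\top)$ sum to at most $m$ and do not depend on $j$. Hence $t_j\le100m/b$ with probability at least $0.99$.

Write $A=A_j$, $P=P_{a_j}$, $J=I-2P$, and $K=\Sigma_0-APA^\top$. The matrix $K$ does not depend on $a_j$, and $K\succeq q^{-2}LL^\top$. So $\Pi=L_j^\top K^{-1}L_j$ does not depend on $a_j$ either. Also $\Pi\preceq q^2I$, because $L^\top(LL^\top)^{-1}L$ is a projection. With probability at least $0.99$, the label $a_j$ thus satisfies the conclusions of Lemma 3.1 for $\Pi$. Assume that both events hold.

Put $\Sigma_+=K+AA^\top$ and $\tilde A=\Sigma_+^{-1/2}A$. With $B=A^\top K^{-1}A$, we have
$$\tilde A^\top\tilde A=A^\top(K+AA^\top)^{-1}A=B(I+B)^{-1}=W_{a_j}(\Pi)=:W .$$
Since $\Sigma_0\preceq\Sigma_+$, we get $\operatorname{tr}(PW)\le t_j$. Item 1 of Lemma 3.1 and (4) give
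$$w\le4+400m/b\le c_1q .$$
Item 3 now applies, and yields
$$\Sigma_+^{-1/2}\Sigma_0\Sigma_+^{-1/2}=I-\tilde A(I-P)\tilde A^\top\succeq I/4 .$$
Therefore $\Sigma_\theta\preceq\Sigma_+\preceq4\Sigma_0$.

Finally, $\Sigma_\theta-\Sigma_0=\theta AJA^\top$. Using $\Sigma_+\preceq4\Sigma_0$ and item 2, the Frobenius norm in the claim is at most
$$4\theta\|\tilde AJ\tilde A^\top\|_F=4\theta\sqrt{\operatorname{tr}(JWJW)}\le200\,\theta w/\sqrt q .\qquad\square$$

Now take a sketch of dimension $m$ and approximation $D$, and put $\tau=C_2D\sqrt{\log n}$. Fix $\theta$. By Claim 3.2 and averaging, some fixed pair $(L,R)$ satisfies
$$\Pr[R(LX_0)\le\tau]+\Pr[R(LX_\theta)\ge c_2\sqrt\theta\,q]>1.3 . \tag{5}$$
We may assume that $L$ has rank $m$, by factoring it through a map of rank $m$. If $R$ is a seminorm, it remains one.

**Arbitrary reconstruction.** Take
$$\theta=c\min\{1,\ \sqrt q/(1+m/b)\},$$
with $c\le 1/2$ small enough that the Frobenius bound in Claim 3.3 is at most $0.1$. Let $\lambda_i$ be the eigenvalues of the matrix in that bound. The relative entropy of $N(0,\Sigma_\theta)$ with respect to $N(0,\Sigma_0)$ is
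$$\tfrac12\sum_i\big(\lambda_i-\ln(1+\lambda_i)\big)\le\tfrac12\sum_i\lambda_i^2\le0.005 .$$
By Pinsker's inequality, $LX_0$ and $LX_\theta$ are at total variation distance at most $0.05+0.02$. So (5) forces $\tau\ge c_2\sqrt\theta\,q$.

Since $b\ge n/(2q^2)$, this gives
$$D\sqrt{\log n}\ \ge\ c\min\{q,\ q^{1/4}\sqrt{n/m}\}.$$
Substituting $q=\Theta(\min\{n/m,\sqrt n\})$ proves part (a).

**Weak embeddings.** Take $\theta=1/2$, and let $R$ be a seminorm. By $\Sigma_\theta\preceq4\Sigma_0$ and (F4),
$$\Pr[R(LX_\theta)\le2\tau]\ge\Pr[R(LX_0)\le\tau]-0.02 .$$
So (5) forces $2\tau\ge c_2q/\sqrt2$. This proves part (b), and with it Theorem 1.2.

## 4. A MATCHING SKETCH FOR MAX-ℓ₁ NORMS

The lower bound stops at variance $q^{-1/2}$ because a quadratic statistic detects anything larger. We now turn this into an algorithm. The statistic is the familiar unbiased estimator built from two independent measurements; see, e.g., [23].

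For a seminorm $p$, let $p^*(u)=\sup\{\langle u,z\rangle:p(z)\le1\}$. For $T\ge1$, call $p$ *$T$-regular* if
$$\mathbb E\,p^*\Big(\sum_i\sqrt{\alpha_i}\,g_iu_i\Big)^2\le T^2$$
whenever $p^*(u_i)\le1$, $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. In other words, the dual space has type 2 constant at most $T$.

An $\ell_1$-seminorm with at most $N$ rows is $O(\sqrt{\log2N})$-regular. Indeed, by duality $u_i=A^\top y_i$ with $y_i\in V^\perp$ and $\|y_i\|_\infty\le1$. The value of $p^*$ above is then at most $\|\sum_i\sqrt{\alpha_i}g_iy_i\|_\infty$, and each coordinate of this vector has variance at most 1.

So Theorem 1.4 is a special case of the following.

**Theorem 4.1.** *Let $1\le m\le n$. A norm on $\mathbb R^n$ that is the maximum of $N$ many $T$-regular seminorms has a sketch of dimension $O(m\log2N)$ and approximation $O\big(T(n/m)^{3/4}\sqrt{\log n}\big)$.*

Work in the coordinates of Lemma 2.1. Each seminorm $p$ in the maximum satisfies $\ell(p)\le\Delta\sqrt m$ and $p(z)\le\sqrt{2n}|z|$. We need a quadratic form that dominates $p$. Its existence, with small trace, is a classical consequence of cotype 2 [26, Chapter 12]. We prove a version with the additional bounds that we need.

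**Lemma 4.2.** *For each such $p$, there is a positive semidefinite $Q$ with the same kernel as $p$, such that $p(z)^2\le z^\top Qz$ for all $z$, and*
$$\|Q\|_{\rm op}\le4n,\qquad\operatorname{tr}Q\le2T^2\ell(p)^2,\qquad\big(\mathbb E\,p^*(Qg)^2\big)^{1/2}\le2T^2\ell(p).$$

*Proof.* Restricting to the orthogonal complement of the kernel, assume that $p$ is a norm. Let $M$ maximize $s=\operatorname{tr}M^{1/2}$ over the convex hull of $\{uu^\top:p^*(u)\le1\}$. Then $M$ is positive definite. Otherwise, mixing in a positive definite member with weight $\epsilon$ would gain order $\sqrt\epsilon$ and lose only $O(\epsilon)$.

Differentiating in the direction $uu^\top-M$ gives $u^\top M^{-1/2}u\le s$ whenever $p^*(u)\le1$. By Cauchy–Schwarz, $p(z)^2\le z^\top Q_0z$ for $Q_0=sM^{1/2}$.

Write $M=\sum_i\alpha_iu_iu_i^\top$ as a convex combination. Then $M^{1/2}g$ is distributed as $\sum_i\sqrt{\alpha_i}g_iu_i$, so $\mathbb E\,p^*(M^{1/2}g)^2\le T^2$. It follows that $s=\mathbb E\langle g,M^{1/2}g\rangle\le T\ell(p)$. Thus
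$$\operatorname{tr}Q_0=s^2\le T^2\ell(p)^2,\qquad(\mathbb E\,p^*(Q_0g)^2)^{1/2}\le sT\le T^2\ell(p).$$

Obtain $Q$ from $Q_0$ by replacing each eigenvalue $\mu$ with $2\min\{\mu,2n\}$. Split $z=z_1+z_2$ along the eigenvalues at most $2n$ and above $2n$. Then
$$p(z)^2\le2z_1^\top Q_0z_1+4n|z_2|^2=z^\top Qz .$$
The remaining bounds follow from $Q\preceq2Q_0$, $Q^2\preceq4Q_0^2$ and (F4). □

### 4.1. Algorithm

Compute $x'$ and $h$ as in Section 2.1, and again let $r=x-x'$. Then run $O(\log2N)$ independent trials. Each trial stores $G_1x,G_2x,G_3x$ for three fresh copies of $G$, from which it computes $y_i=G_i^\top G_ir$.

For each seminorm $p$, with its matrix $Q$, set
$$\lambda=2400\,T^2\Delta h,\qquad\sigma^2=h^2\|Q\|_F/m .$$
The trial estimates $p(r)$ in three steps.

1. Let $z\perp\ker p$ minimize $(z-y_1)^\top Q(z-y_1)+\lambda p(z)$.
2. Compute $Y=(y_2-z)^\top Q(y_3-z)$.
3. Return $p(z)+\sqrt{\max\{0,\,2Y+440\sigma^2\}}$.

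The same matrices serve all $N$ seminorms. For each $p$, take the median over the trials. The output is $\|x'\|$ plus the largest median.

### 4.2. Analysis

Condition on $|r|\le h\le2000|r|$, which has probability at least $0.98$. If $r=0$, every trial returns $0$, so assume that $r\ne0$. Fix $p$ and one trial. Write $e_i=y_i-r$, $d=r-z$ and $Z=d^\top Qd$.

We first show that $z$ is close to $r$, by the usual argument for the Lasso [24]. By Claim 2.2 and Lemma 4.2, $\mathbb E\,p^*(Qe_1)\le6T^2\Delta h$. So $p^*(Qe_1)\le\lambda/4$ with probability $0.99$. The objective in step 1 is invariant under shifts by $\ker p$, so we can compare its values at $z$ and at $r$:
$$Z+\lambda p(z)\le\lambda p(r)-2\langle Qe_1,d\rangle\le\lambda p(r)+\tfrac\lambda2\big(p(r)+p(z)\big).$$
Hence
$$p(z)\le3p(r),\qquad Z\le\tfrac32\lambda p(r). \tag{6}$$

Next we show that $Y$ estimates $Z$. We have
$$Y-Z=d^\top Q(e_2+e_3)+e_2^\top Qe_3 ,$$
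where $d,e_2,e_3$ are independent. Condition on $d$. By the covariance bound in Claim 2.2, the first term has second moment at most $4h^2|Qd|^2/m\le4\sigma^2Z$. The second has second moment at most $4\sigma^4$. With probability $0.98$, we therefore have
$$|Y-Z|\le20\sigma\sqrt Z+20\sigma^2\le Z/2+220\sigma^2 ,$$
and so
$$Z\le2Y+440\sigma^2\le3Z+880\sigma^2. \tag{7}$$

Suppose that (6) and (7) hold. The returned value is at least
$$p(z)+\sqrt Z\ge p(z)+p(r-z)\ge p(r),$$
and at most $O\big(p(r)+\sqrt{\lambda p(r)}+\sigma\big)$.

By (1), $h=O(\|r\|)$, so $\lambda=O(T^2\Delta\|r\|)$. Also $\|Q\|_F^2\le\|Q\|_{\rm op}\operatorname{tr}Q\le8nT^2\Delta^2m$, so $\sigma^2=O(T\Delta\sqrt{n/m})\|r\|^2$. The returned value is thus at most
$$O\big(T\sqrt\Delta\,(n/m)^{1/4}\big)\|r\|=O\big(T(n/m)^{3/4}\sqrt{\log n}\big)\|r\| .$$

Each trial meets both bounds with probability at least $0.97$. By a Chernoff bound and a union bound, all $N$ medians meet them with probability $0.99$. Together with (1) and $\|x\|\le\|x'\|+\|r\|$, this proves Theorem 4.1.

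## 5. A WEAK EMBEDDING FOR EVERY NORM

It remains to prove Theorem 1.3(b). The sketches above subtract a nonlinear function of $Hx$, so their estimates need not be seminorms. Instead, we split the space in two. On one part, Gaussian noise is small in the norm. On the other, it is small in the dual norm.

### 5.1. Algorithm

Use the coordinates of (F1). Then $|x|\le\|x\|$, and $|u|\le\sqrt n$ whenever $\|u\|_*\le1$. Let $\alpha=n^{3/4}\sqrt{\log n}$ and $\delta=\alpha/\sqrt m$.

Take $\Lambda$ from (F2). Replacing it by $(\Lambda\Lambda^\top)^{1/2}$ and rescaling, we may assume that it is positive definite and that
$$(\mathbb E\|\Lambda g\|^2)^{1/2}=\alpha,\qquad(\mathbb E\|\Lambda^{-1}g\|_*^2)^{1/2}\le C\alpha/\sqrt n .$$
Let $P$ project onto the eigenvectors of $\Lambda$ with eigenvalue at least 1, and let $P'=I-P$. The embedding is $x\mapsto(GPx,\,GP'x)$, with $G$ as before.

To define the target, put $F=P(G^\top G-I)P$ and $F'=P'(G^\top G-I)P'$. For large constants $C_3,C_4$, let
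$$U=\{u:\ \|u\|_*\le1,\ \|F'u\|_*\le C_3\delta\},$$
$$R(y,y')=\sup_{u\in U}\langle u,\ PG^\top y+P'G^\top y'\rangle+C_4\delta\,|y+y'| .$$
The set $U$ is bounded and symmetric, so $R$ is a seminorm on $\mathbb R^{2m}$.

### 5.2. Analysis

Fix $x$. Since $F'$ is symmetric, the estimate equals
$$\sup_{u\in U}\big[\langle u,x\rangle+\langle u,Fx\rangle+\langle F'u,x\rangle\big]+C_4\delta|Gx| . \tag{8}$$

We have $P\preceq\Lambda^2$ and $P'\preceq\Lambda^{-2}$. By (F4), $\ell(\|P\,\cdot\|)\le\alpha$ and $\ell(\|P'\cdot\|_*)\le C\alpha/\sqrt n$. Claim 2.2 then gives
$$\mathbb E\|Fx\|\le3\delta\|x\|,\qquad\mathbb E\|F'u\|_*\le3C\delta\quad\text{for each fixed $u$ with }\|u\|_*\le1 .$$

For the upper bound, (8) is at most $(1+C_3\delta)\|x\|+\|Fx\|+C_4\delta|Gx|$. This is $O(\delta)\|x\|$ with probability $0.98$.

For the lower bound, fix $u$ with $\|u\|_*=1$ and $\langle u,x\rangle=\|x\|$. For large $C_3$, we have $u\in U$ with probability $0.99$. By Claim 2.2, each of $\langle u,Fx\rangle$ and $\langle u,F'x\rangle$ has second moment at most $2n|x|^2/m$. So both are $O(\delta|x|)$ with probability $0.98$. Also $|Gx|\ge|x|/200$ with probability $0.98$. For large $C_4$, the last term of (8) then covers both errors, and (8) is at least $\|x\|$.

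All of these events hold together with probability above $2/3$, which proves Theorem 1.3(b).

## 6. DISCUSSION

For $\ell_k$, the max-stable sketch of [1] shows that nothing is lost, up to constants, by insisting on a weak embedding. The norms of Section 3 behave differently, and Claim 3.3 shows why. A general reconstruction can notice that two covariances differ in Frobenius norm. A seminorm cannot separate them by more than a constant factor once one is dominated by a constant multiple of the other. This accounts for the gap between $(n/m)^{3/4}$ and $n/m$.

We have not determined the worst case over all norms. For $m\ge\sqrt n$, up to logarithms, the worst approximation lies between $(n/m)^{3/4}$ and $n/m$ for sketches. For weak embeddings it lies between $n/m$ and $n^{3/4}/\sqrt m$. Theorem 4.1 shows that a sketching lower bound with exponent above $3/4$ would need a norm that is not a maximum of polynomially many seminorms with polylogarithmic $T$. For $n^{1/4}<m<\sqrt n$, our sketching bounds do not match even for max-$\ell_1$ norms. Finally, our lower bounds count linear measurements, and we do not know whether they extend to nonlinear sketches.
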